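\documentclass[10pt,english]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{From approximate to exact ground states:\\
a reduction for symmetric mean-field models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Franchini's interface model is the scalar product between a spin state and a random field. We study the scalar product between an arbitrary vector of observables and independent binary fields, under three assumptions: a symmetry acts transitively on the states, each term is weak, and the covariance is non-degenerate. This covers mixed $p$-spin models with $\pm1$ couplings, as well as random Max-$k$-SAT and graph bisection at large density. We prove that for every $\delta>0$ there is $\epsilon>0$ with the following property, provided that the terms are weak enough in terms of $\delta$. Any algorithm that comes within $\epsilon N$ of the ground state energy, even with probability $e^{-\epsilon N}$, lists with high probability all the exact ground states when it is run about $e^{\delta N}$ times on perturbed copies of the instance. For Gaussian fields the terms need not be weak. For binary fields a similar reduction turns a variational ansatz with computable probabilities and nearly correct free energy per spin into a sampler of the Gibbs measure. With results of Montanari and Lopatto, it follows that the maximum cut of a dense random graph can be found exactly, with high probability, in time $e^{\delta N}$ for every $\delta>0$. For large $p$, we also reduce the recovery of a planted spike to the approximate optimization of the Gaussian $p$-spin model with nothing planted.
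\end{abstract}

\tableofcontents

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model is the basic example of a random optimization problem whose free energy per spin is known \cite{Talagrand}. The theory of algorithms for such problems works mostly at the same resolution, where errors $o(N)$ in the energy are ignored. Montanari \cite{Montanari} reaches the SK ground state energy up to $\epsilon N$ in polynomial time, under a hypothesis of full Replica Symmetry Breaking that was later proved by Lopatto \cite{Lopatto}. For many other mixed $p$-spin models this is impossible for Lipschitz algorithms \cite{HuangSellke}. These results leave open the status of the true ground state, which is one of exponentially many states in the window $\epsilon N$. An algorithm might reach only a special family of them, and the ground state might belong to another family, much harder to access.

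The same question arises in the constructive approach of Franchini \cite{F1,F2,F3}. There the system is cut into layers, the Bayes rule is iterated, and each layer is reduced to a linear Hamiltonian, the \textbf{interface}, which \cite{F2} compares with the Random Energy Model (REM) of Derrida \cite{Derrida}. A construction of this kind is tested through its free energy per spin. One would like to know what passing this test implies about the actual states of the sample. The known forms of \textbf{REM universality} \cite{BaukeMertens,BGK,CF1,CF2} describe the statistics of the energy levels and do not address this point.

In this paper we show that, for a large class of linear Hamiltonians, no low-lying state is hidden from a method that can reach some of them. Take any algorithm that finds an approximate ground state. Resample a small fraction of the disorder, apply a random symmetry, and run the algorithm. Then \emph{every} low-lying state of the original sample is returned with probability at least $e^{-\delta N}$. No stability or locality is required of the algorithm, and no knowledge of the Parisi measure is used. The model must have a transitive symmetry, a non-degenerate covariance, and terms that are weak or Gaussian. In particular, for unweighted sparse problems the density has to be large in terms of $\delta$.

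We do not know of an earlier reduction of this kind for random instances. For exact optimization, the best bounds we know are exponential: $2^{0.8N}$ for Max-Cut on any graph \cite{Williams}, and $2^{0.451N}$ for typical Gaussian SK instances \cite{Montanaro}. At positive temperature, the Gaussian SK model can be sampled in polynomial time for $\beta<1$ \cite{DHMR}, and for $\beta>1$ its Glauber dynamics mixes in subexponential time from a typical equilibrium start \cite{OpenAI}. These results concern particular algorithms and models. Ours apply also to models that are believed to be hard.

Several ingredients have earlier sources. Restarting on perturbed data is a known heuristic \cite{CharonHudry,Slicer}. For Gaussian disorder, the law of the couplings given a Gibbs sample is log-concave because $\log Z$ is convex; we claim no novelty for this observation. Our main step is a substitute for it on the discrete cube. It uses the sequential coupling of Marton \cite{Marton} and the entropy of random midpoints, as in \cite{OllivierVillani,GRST}. It is then combined with a discrete analogue of the log-Harnack inequality \cite{Wang}. The outcome is close in spirit to reverse hypercontractivity \cite{MOS}.

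\section{Summary}

We write $\I(\cdot)$ for the indicator function, $Q(F)$ for the average of $F$ under a law $Q$, and $K(Q|Q'):=Q(\log(Q/Q'))$ for the relative entropy.

\subsection{The linear energy}

Let $\Sigma$ be a set of at most $e^{N}$ states. The disorder $s\in\{0,1\}^{D}$ has independent entries of mean $\rho\in(0,1/2]$, and its law is denoted by $\PP$. Each state has a deterministic vector of observables $v(\sigma)\in\mathbb{R}^{D}$, and the Hamiltonian is
\begin{equation}
H(\sigma|s):=v(\sigma)\cdot h,\qquad h_{e}:=s_{e}-\rho .\label{eq:H}
\end{equation}
The interface of \cite{F2} has this form with $v(\sigma)=\sigma$. All the data may depend on $N$. Put $a_{e}:=\max_{\sigma}|v_{e}(\sigma)|$. We use three assumptions.

\begin{description}
\item[(A) Weak terms.] We have $\rho\sum_{e}a_{e}^{2}\leq N$ and $\max_{e}a_{e}\leq\eta$, where $\eta\leq1/4$.

\item[(B) Symmetry.] A finite group $\Gamma$ acts transitively on $\Sigma$. It acts on the disorder by permuting the entries and, if $\rho=1/2$, possibly by flipping some of them. Moreover $H(\gamma\sigma|\gamma s)=H(\sigma|s)$.

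\item[(C) Non-degeneracy.] There is a function $\phi$, with $\phi(b)\to0$ as $b\to\infty$, such that $\limsup_{N}\Phi(b)\leq\phi(b)$ for every $b>0$, where
\begin{equation}
\Phi(b):=\frac{1}{N}\log\sum_{\tau\in\Sigma}\exp\left\{ -b\,\mathrm{Var}\left[H(\sigma|s)-H(\tau|s)\right]\right\} .
\end{equation}
\end{description}

By (B) the function $\Phi$ does not depend on $\sigma$. Assumption (C) involves only the covariance: few states have nearly the same observables as a given one.

Let $E_{0}(s):=\min_{\sigma}H(\sigma|s)$. The excitation energy and the set of \textbf{low-lying states} are
\begin{equation}
\Delta(s,\sigma):=H(\sigma|s)-E_{0}(s),\qquad L_{\epsilon}(s):=\{\sigma:\,\Delta(s,\sigma)\leq\epsilon N\}.
\end{equation}
The partition function is $Z_{\beta}:=\sum_{\sigma}e^{-\beta H}$, and we write the Gibbs measure as
\begin{equation}
\xi_{\beta}(\sigma|s)=e^{-\beta\Delta(s,\sigma)-\Lambda_{\beta}(s)},\qquad\Lambda_{\beta}:=\log Z_{\beta}+\beta E_{0}.\label{eq:gibbs}
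\end{equation}

\subsection{Examples\label{sec:examples}}

\emph{Mixed $p$-spin models with binary couplings.} Take $\Sigma=\{\pm1\}^{N}$ and $\rho=1/2$. Let $e$ range over the sets of $p$ sites, for finitely many $p$, and put $v_{e}=c_{p}N^{-(p-1)/2}\prod_{i\in e}\sigma_{i}$ with $0<\sum c_{p}^{2}\leq1$. The group is that of the gauge transformations. If all the $p$ are at least $2$, then $\max a_{e}\to0$.

\emph{Random constraints.} Fix a non-constant predicate of $k\geq2$ Boolean variables, such as a $k$-SAT clause. Let $e$ range over its placements on ordered $k$-tuples of distinct variables, with all patterns of negations. Each is present with probability $\rho$, and $\alpha:=\rho D/N$ is the density. Put $v_{e}(\sigma)=\alpha^{-1/2}\,\I(\sigma\text{ violates }e)$. The ground states are the assignments that violate the fewest constraints. The group negates variables, and $\max a_{e}=\alpha^{-1/2}$.

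\emph{Bisections.} Let $s$ be the random graph $G(N,\rho)$ and let $\Sigma$ be the set of spin states with exactly $\lfloor N/2\rfloor$ negative spins. Put $v_{ij}=\pm\alpha^{-1/2}\sigma_{i}\sigma_{j}$, with $\alpha$ as above and a sign that selects maximum or minimum bisection. The group permutes the vertices.

To check (C), suppose that $\sigma$ and $\tau$ differ at $xN$ sites. Keep only the terms of one arity $k$ that contain exactly one of these sites, in a position on which the term depends. This bounds the variance from below by $cNx(1-x)^{k-1}-O(1)$, with $c>0$ independent of $\rho$. We can therefore take
\begin{equation}
\phi(b)=\max_{0\leq x\leq1}\left[-x\log x-(1-x)\log(1-x)-cb\,x(1-x)^{k-1}\right].\label{eq:phi}
\end{equation}

\subsection{Exact ground states}

An \textbf{$\epsilon$-solver} is any randomized map $\A$ from disorders to states such that $\A(s)\in L_{\epsilon}(s)$ with probability at least $e^{-\epsilon N}$. The probability is over $s\sim\PP$ and the randomness of $\A$.

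For $t\in(0,1/2]$, let $T$ be the Markov kernel that resamples each entry of $s$ independently with probability $t$. It is reversible for $\PP$ and commutes with $\Gamma$. A \textbf{trial} on the instance $s$ draws $s'\sim T^{2}(s,\cdot)$ and a uniform $\gamma\in\Gamma$, and returns $\gamma^{-1}\A(\gamma s')$.

\begin{theorem}\label{thm:main}
For every $\phi$ and $\delta>0$ there are $\epsilon,\eta,t>0$ with the following property. Assume (A), (B), (C) with these $\eta$ and $\phi$, let $N$ be large, and let $\A$ be any $\epsilon$-solver. Then, outside a set of disorders of probability at most $e^{-\epsilon N}$, every $\sigma\in L_{\epsilon}(s)$ is returned by a trial with probability at least $e^{-\delta N}$.
\end{theorem}

For such a disorder, a union bound shows that $\lceil2Ne^{\delta N}\rceil$ trials list the whole of $L_{\epsilon}(s)$ with probability at least $1-e^{-N}$. The list gives the exact ground state energy and all the ground states.

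\begin{theorem}\label{thm:gauss}
Let $H(\sigma|g)=v(\sigma)\cdot g$, with $g$ standard Gaussian and $\sum_{e}a_{e}^{2}\leq N/2$. Assume (C), and assume (B) with $\Gamma$ acting on $g$ by signed permutations. Then Theorem \ref{thm:main} holds with no condition on $\max a_{e}$. The perturbed instance is now $rg+\sqrt{1-r^{2}}\,\tilde{g}$, where $\tilde{g}$ is an independent copy of $g$ and $r=(1-t)^{2}$.
\end{theorem}

Let $c(\epsilon)$ be the infimum of the $c$ for which some $\epsilon$-solver runs in time $e^{cN}$ for large $N$. Let $c_{*}$ be the same infimum for algorithms that find an exact ground state with probability tending to one.

\begin{corollary}\label{cor:exponent}
Assume (A), (B), (C) with $\max a_{e}\to0$, or the setting of Theorem \ref{thm:gauss}. Suppose that perturbing the disorder, evaluating $H$, and drawing and applying a symmetry take time $e^{o(N)}$. Then
\[
c_{*}=\lim_{\epsilon\downarrow0}c(\epsilon).
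\]
\end{corollary}

Indeed, $c(\epsilon)$ is non-increasing and at most $c_{*}$, while the theorems give $c_{*}\leq c(\epsilon)+\delta$ for $\epsilon=\epsilon(\delta)$.

\subsection{Positive temperature}

An \textbf{$\epsilon$-ansatz} is a randomized map $\A$ that returns a law $\chi$ on $\Sigma$, such that
\begin{equation}
K\left(\chi\,|\,\xi_{\beta}(\cdot|s)\right)\leq\epsilon N\label{eq:ansatz}
\end{equation}
with probability at least $e^{-\epsilon N}$. This says that the variational free energy per spin of $\chi$ is correct up to $\epsilon/\beta$. A \emph{query} is a call to $\A$, a sample from a returned law, or an evaluation of one of its probabilities. The last two are available for any law built layer by layer from explicit conditional probabilities.

\begin{theorem}\label{thm:temp}
For every $\beta>0$ and $\delta\in(0,1)$ there are $\epsilon,\eta>0$ with the following property. Assume (A) and (B), let $N$ be large, and let $\A$ be any $\epsilon$-ansatz. With at most $e^{\delta N}$ queries one obtains a number $\hat{Z}$ and a state $\hat{\sigma}$ such that
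\[
\E\,|\hat{Z}/Z_{\beta}-1|\leq e^{-\epsilon N},\qquad\E\,\Vert\mathrm{Law}(\hat{\sigma}|s)-\xi_{\beta}(\cdot|s)\Vert_{\mathrm{TV}}\leq e^{-\epsilon N}.
\]
\end{theorem}

This is a reduction only: we do not construct an ansatz here. Note that Eq.~(\ref{eq:ansatz}) allows $\chi$ to miss all but an exponentially small part of the Gibbs mass.

\subsection{Two applications}

When a solver is known, the reduction gives an exact algorithm. Time is counted as in \cite[Remark 1.2]{Montanari}, with unit cost for arithmetic and for evaluating a fixed solution of the Parisi equation.

\begin{corollary}\label{cor:cut}
Fix $\rho\in(0,1/2]$ and $\delta>0$. There is a randomized algorithm of running time at most $e^{\delta N}$ that finds all the maximum cuts of $G(N,\rho)$ with probability tending to one.
\end{corollary}

In the other direction, the reduction transfers hardness. The Gaussian $p$-spin model has
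\begin{equation}
v_{e}(\sigma)=(2N^{p-1})^{-1/2}\,\sigma_{i_{1}}\cdots\sigma_{i_{p}},\qquad e=(i_{1},\ldots,i_{p})\in\{1,\ldots,N\}^{p}.\label{eq:pspin}
\end{equation}
In the \textbf{spiked tensor} problem one observes $y=g-\beta v(\omega)$, with $\beta$ known, and looks for the uniformly random state $\omega\in\{\pm1\}^{N}$. Let $\beta_{c}:=2\sqrt{\log2}$ be the critical point of the REM.

\begin{corollary}\label{cor:planted}
For every $\delta>0$ there are $\epsilon>0$ and $p_{0}$ such that the following holds for all fixed $p\geq p_{0}$ and $\beta\geq\beta_{c}$. Given $y$, with $\lceil2Ne^{\delta N}\rceil$ calls to any $\epsilon$-solver of the Gaussian $p$-spin model one obtains a list, with one state per call, that contains $\omega$ with probability tending to one.
\end{corollary}

\section{Convergence to the ground state}

We assume (A) and (B) in this section and in the next one.

\subsection{Field fluctuations}

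\begin{lemma}\label{lem:conc}
Suppose that flipping $s_{e}$ changes $F(s)$ by at most $ca_{e}$, for every $e$. If a law $Q$ satisfies $Q\leq e^{\epsilon N}\PP$ with $0<\epsilon\leq1$, then
\[
|Q(F)-\E F|\leq2c\sqrt{\epsilon}\,N.
\]
Moreover $-2N\leq\E E_{0}\leq0$.
\end{lemma}

\begin{proof}
The increments of the Doob martingale of $F$ have the form $h_{e}d_{e}$, with $d_{e}$ predictable and $|d_{e}|\leq ca_{e}$. We have $\E h_{e}^{2}\leq\rho$, and $e^{x}\leq1+x+x^{2}$ for $|x|\leq1$. Hence
\begin{equation}
\E\,e^{u(F-\E F)}\leq e^{u^{2}c^{2}N}\qquad\text{if }|u|c\eta\leq1.\label{eq:mgf}
\end{equation}
Jensen's inequality gives $u\,[Q(F)-\E F]\leq\epsilon N+u^{2}c^{2}N$, and we take $u=\pm\sqrt{\epsilon}/c$. Applying Eq.~(\ref{eq:mgf}) to $H(\sigma|\cdot)$ gives $-\E E_{0}\leq\log\sum_{\sigma}\E e^{-H}\leq2N$. Finally $\E E_{0}\leq\E H=0$.
\end{proof}

The lemma applies to $E_{0}$, $\log Z_{\beta}$ and $\Lambda_{\beta}$, with $c=1$, $\beta$ and $2\beta$ respectively.

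\subsection{Number of low-lying states}

For the interface, \cite{F2} computes the rate at which the free energy approaches the ground state energy. We need a general bound of this type.

\begin{lemma}\label{lem:third}
For every $\beta>0$ we have $\E\Lambda_{\beta}\leq\lambda(\beta)N$, where
\[
\lambda(\beta):=\Phi(\sqrt{\beta})+3/\sqrt{\beta}+\beta^{3}\eta+2\beta\eta^{1/3}.
\]
\end{lemma}

\begin{proof}
We start with the Gaussian model of the same covariance, marked by a tilde. Its Hamiltonian is $w(\sigma)\cdot g$, with $w:=\sqrt{\rho(1-\rho)}\,v$. By (A) and (B), the norm $\ell:=|w(\sigma)|$ does not depend on $\sigma$ and $\ell^{2}\leq N$.

Put $u:=2/\sqrt{\beta}$. In the shifted field $g-uw(\sigma)$, the energy of $\tau$ minus that of $\sigma$ is at least $-\tilde{\Delta}(g,\sigma)+\frac{u}{2}|w(\sigma)-w(\tau)|^{2}$. Summing over $\tau$ gives
\[
e^{-\beta\tilde{\Delta}(g,\sigma)}\leq e^{N\Phi(\sqrt{\beta})}\,\tilde{\xi}_{\beta}(\sigma|g-uw(\sigma)).
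\]
We average over $g$, undo the shift by a change of variables, and sum over $\sigma$:
\[
e^{-N\Phi(\sqrt{\beta})}\,\E e^{\tilde{\Lambda}_{\beta}}\leq\E\sum_{\sigma}\tilde{\xi}_{\beta}(\sigma|g)\,e^{-uw(\sigma)\cdot g-u^{2}\ell^{2}/2}\leq\E e^{-u\tilde{E}_{0}-u^{2}\ell^{2}/2}\leq e^{-u\E\tilde{E}_{0}}.
\]
The last step is Gaussian concentration for the $\ell$-Lipschitz function $\tilde{E}_{0}$. Since $-\E\tilde{E}_{0}\leq\ell\sqrt{2\log|\Sigma|}\leq\sqrt{2}N$, we obtain $\E\tilde{\Lambda}_{\beta}\leq[\Phi(\sqrt{\beta})+3/\sqrt{\beta}]N$.

Now replace the $h_{e}$ by $\sqrt{\rho(1-\rho)}\,g_{e}$ one at a time, as in \cite{CarmonaHu}. The first two moments agree, and both third absolute moments are at most $\rho$. The third derivative of $\log Z_{\beta}$ in $h_{e}$ is bounded by $2\beta^{3}a_{e}^{3}$. Taylor's formula then gives
\[
|\E\log Z_{\beta}-\E\log\tilde{Z}_{\beta}|\leq\beta^{3}\rho\sum_{e}a_{e}^{3}\leq\beta^{3}\eta N.
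\]
In both models $-b^{-1}\log Z_{b}$ lies between $E_{0}-N/b$ and $E_{0}$. Taking $b=\eta^{-1/3}$ shows that $|\E E_{0}-\E\tilde{E}_{0}|\leq2\eta^{1/3}N$. The claim follows from Eq.~(\ref{eq:gibbs}).
\end{proof}

\section{The field seen from one state}

Fix $\beta$ with $\beta\sqrt{\eta}\leq1/4$. The joint law of the disorder and a Gibbs sample is
\begin{equation}
P_{\beta}(s,\sigma):=\PP(s)\,\xi_{\beta}(\sigma|s).
\end{equation}
By (B) the state is uniform under $P_{\beta}$. Fix a state $\sigma$. The conditional law of the disorder is
\begin{equation}
\nu(s):=|\Sigma|\,\PP(s)\,e^{-U(s)},\qquad U(s):=\log\sum_{\tau}e^{-\beta[H(\tau|s)-H(\sigma|s)]}.
\end{equation}
Because the energy is linear, $U$ is a convex function of $s\in\mathbb{R}^{D}$. We use this to show that two laws with small relative entropy with respect to $\nu$ are close to each other, in a sense adapted to the noise $T$.

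\subsection{Iterating the Bayes rule}

Let $\mu_{0}$ and $\mu_{1}$ be laws on $\{0,1\}^{D}$. We sample $x\sim\mu_{0}$ and $y\sim\mu_{1}$ one entry at a time, using the same independent uniform variables $u_{e}\in[0,1]$:
\begin{align*}
p_{e} & :=\mu_{0}(s_{e}=1\,|\,s_{<e}=x_{<e}), & x_{e} & :=\I(u_{e}\leq p_{e}),\\
q_{e} & :=\mu_{1}(s_{e}=1\,|\,s_{<e}=y_{<e}), & y_{e} & :=\I(u_{e}\leq q_{e}).
\end{align*}
Put $m_{e}:=(p_{e}+q_{e})/2$. The \textbf{cost} of the coupling is
\begin{equation}
W:=\sum_{e}\E\,c_{e},\qquad c_{e}:=\frac{(p_{e}-q_{e})^{2}}{m_{e}(1-m_{e})}+(m_{e}-2\rho)_{+}\log\frac{m_{e}}{\rho},
\end{equation}
with the convention $0/0=0$. The second term vanishes when $\rho=1/2$. It makes the estimates uniform for sparse disorder.

\subsection{Entropy of the crossover}

\begin{lemma}\label{lem:cross}
We have $W\leq8\,[K(\mu_{0}|\nu)+K(\mu_{1}|\nu)]+12\beta\sqrt{\eta}\,N$.
\end{lemma}

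\begin{proof}
Let $\zeta_{e}$ be independent uniform signs. The \textbf{crossover} of $x$ and $y$ takes each entry from one of them at random:
\[
z_{e}:=\frac{x_{e}+y_{e}}{2}+\zeta_{e}\,\frac{x_{e}-y_{e}}{2}.
\]
Obtain $z'$ from $z$ by keeping each entry $z_{e}=1$ with probability $\min(1,2\rho/m_{e})$, using fresh randomness, and setting it to zero otherwise. Given all the variables of index smaller than $e$, the mean of $z'_{e}$ is $\min(m_{e},2\rho)$. Let $\mu'$ be the law of $z'$. For any law $\mu$,
\begin{equation}
K(\mu|\nu)=K(\mu|\PP)+\mu(U)-\log|\Sigma|.\label{eq:split}
\end{equation}
We bound the first two terms for $\mu'$, and then use $K(\mu'|\nu)\geq0$.

\emph{Entropy.} Let $I(r)$ be the relative entropy of the Bernoulli law of mean $r$ with respect to that of mean $\rho$. The chain rule gives
\[
K(\mu_{0}|\PP)=\sum_{e}\E I(p_{e}),\qquad K(\mu_{1}|\PP)=\sum_{e}\E I(q_{e}).
\]
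Together with the convexity of $I$, it also gives $K(\mu'|\PP)\leq\sum_{e}\E I(\min(m_{e},2\rho))$. From $(1+r)\log(1+r)+(1-r)\log(1-r)\geq r^{2}$ we get, dropping the index,
\[
\frac{I(p)+I(q)}{2}-I(m)\geq\frac{(p-q)^{2}}{8m(1-m)}.
\]
For $r\geq\rho$ we have $I'(r)\geq\log(r/\rho)$. Since the logarithm is concave,
\[
I(m)-I(\min(m,2\rho))\geq(m-2\rho)_{+}\,\frac{\log(m/\rho)+\log2}{2}.
\]
Let $J:=\sum_{e}\E(m_{e}-2\rho)_{+}$ be the expected number of entries at which $z$ and $z'$ differ. We have shown that
\begin{equation}
K(\mu'|\PP)\leq\frac{K(\mu_{0}|\PP)+K(\mu_{1}|\PP)}{2}-\frac{W}{8}-\frac{\log2}{2}\,J.\label{eq:entropy}
\end{equation}

\emph{Energy.} Flipping one entry changes $U$ by at most $2\beta\eta\leq1/4$, so $\E U(z')\leq\E U(z)+J/4$. Put $R(\tau):=\frac{1}{2}\sum_{e}\zeta_{e}(x_{e}-y_{e})v_{e}(\tau)$. The definition of $U$ and its convexity give
\[
U(z)\leq\frac{U(x)+U(y)}{2}+\beta\max_{\tau}\,[R(\sigma)-R(\tau)].
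\]
Let $X:=\sum_{e}a_{e}^{2}\,\I(x_{e}\neq y_{e})$. Given $x$ and $y$, each $R(\tau)$ is centered and sub-Gaussian with variance proxy $X/4$. As $|\Sigma|\leq e^{N}$, the maximum has mean at most $\sqrt{N\,\E X/2}$.

We have $\E X=\sum_{e}a_{e}^{2}\,\E|p_{e}-q_{e}|$. Moreover
\[
a_{e}^{2}|p_{e}-q_{e}|\leq\frac{\eta}{2}\left[\frac{(p_{e}-q_{e})^{2}}{m_{e}}+a_{e}^{2}m_{e}\right]\leq\frac{\eta}{2}\,[c_{e}+2\rho a_{e}^{2}],
\]
where the last step uses $a_{e}^{2}\leq\log2$. Thus $\E X\leq\eta(W+2N)/2$. Since $\sqrt{N(W+2N)}\leq(W+3N)/2$, we obtain
\begin{equation}
\mu'(U)\leq\frac{\mu_{0}(U)+\mu_{1}(U)}{2}+\frac{\beta\sqrt{\eta}}{4}\,(W+3N)+\frac{J}{4}.\label{eq:energy}
\end{equation}

Insert Eqs.~(\ref{eq:entropy}) and (\ref{eq:energy}) in Eq.~(\ref{eq:split}). The total coefficient of $J$ is negative, and $\beta\sqrt{\eta}\leq1/4$. Therefore
\[
0\leq K(\mu'|\nu)\leq\frac{K(\mu_{0}|\nu)+K(\mu_{1}|\nu)}{2}-\frac{W}{16}+\frac{3}{4}\beta\sqrt{\eta}\,N.\qedhere
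\]
\end{proof}

\subsection{Effect of the noise}

The vectors $x$ and $y$ may differ in many more than $N$ entries. The next lemma shows that, after adding noise, the entropy needed to pass from one to the other is nevertheless of order $W/t$.

\begin{lemma}\label{lem:noise}
For every positive function $F$,
\[
\mu_{0}(\log TF)\geq\mu_{1}(T\log F)-16\,W/t.
\]
\end{lemma}

\begin{proof}
Draw $y'\sim T(y,\cdot)$. The variational formula for the relative entropy gives
\[
\log TF(x)\geq\E[\log F(y')\,|\,x]-K\left(\mathrm{Law}(y'|x)\,|\,T(x,\cdot)\right).
\]
The first term has mean $\mu_{1}(T\log F)$. By the chain rule and convexity, the relative entropy has mean at most $\sum_{e}\E K_{e}$. Here $K_{e}$ is the relative entropy of the law of $y'_{e}$, given $(x,u_{<e},y'_{<e})$, with respect to the $e$-th factor of $T(x,\cdot)$.

Given the whole of $x$, the variables $u_{e}$ are independent. Each is uniform on $[0,p_{e}]$ if $x_{e}=1$, and on $(p_{e},1]$ if $x_{e}=0$. So $K_{e}$ depends only on $p_{e}$, $q_{e}$ and $x_{e}$. It suffices to show that $\bar{K}:=\E[K_{e}|u_{<e}]$ is at most $16c_{e}/t$. We drop the index $e$. For $d\geq0$, the relative entropy of a Bernoulli law of mean $r+d$ with respect to one of mean $r$ is at most
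\begin{equation}
\min\left\{ \frac{d^{2}}{r(1-r)},\ (r+d)\log\left(1+\frac{d}{r}\right)\right\} .\label{eq:bern}
\end{equation}

\emph{Case $q<p$.} Only $x_{e}=1$ contributes. For the event $y'_{e}=0$ we have $r=t(1-\rho)\in[t/2,1/2]$ and $d=(1-t)(p-q)/p$. Since $p\geq m$, the first bound in Eq.~(\ref{eq:bern}) gives
\[
\bar{K}\leq\frac{4(p-q)^{2}}{tp}\leq\frac{4c}{t}.
\]

\emph{Case $p<q\leq8\rho$.} Only $x_{e}=0$ contributes. For the event $y'_{e}=1$ we have $r=t\rho$ and $d=(1-t)(q-p)/(1-p)$. Since $\rho\geq m/8$ and $1-p\geq1-m$,
\[
\bar{K}\leq\frac{2(q-p)^{2}}{t\rho(1-p)}\leq\frac{16c}{t}.
\]

\emph{Case $q>\max(p,8\rho)$.} The values of $r$ and $d$ are the same, and $d\leq q$. Now $m>4\rho$, so that $q\leq4(m-2\rho)$ and $1+q/\rho\leq(m/\rho)^{2}$. The second bound in Eq.~(\ref{eq:bern}) gives
\[
\bar{K}\leq2q\log\left(1+\frac{q}{t\rho}\right)\leq\frac{2q}{t}\log\left(1+\frac{q}{\rho}\right)\leq\frac{16}{t}\,(m-2\rho)\log\frac{m}{\rho}\leq\frac{16c}{t}.
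\]
Finally $\bar{K}=0$ if $p=q$.
\end{proof}

\subsection{The transfer inequality}

We now let the state vary. The operator $T$ acts on functions of $(s,\sigma)$ at fixed $\sigma$.

\begin{proposition}\label{prop:transfer}
Let $Q_{0}$ and $Q_{1}$ be $\Gamma$-invariant laws of $(s,\sigma)$ with $K(Q_{i}|P_{\beta})\leq\kappa N$, where $\beta\sqrt{\eta}\leq1/4$. Then for every positive $F(s,\sigma)$,
\[
Q_{0}(\log TF)\geq Q_{1}(T\log F)-\frac{256}{t}\,(\kappa+\beta\sqrt{\eta})\,N.
\]
\end{proposition}

\begin{proof}
By transitivity, $\sigma$ is uniform under $Q_{0}$, $Q_{1}$ and $P_{\beta}$. Hence $K(Q_{i}|P_{\beta})$ is the uniform average over $\sigma$ of $K(\mu_{i}|\nu)$, where $\mu_{i}:=Q_{i}(\cdot|\sigma)$. Apply Lemmas \ref{lem:cross} and \ref{lem:noise} for each $\sigma$ and take the average.
\end{proof}

\section{Exact ground states}

\subsection{Binary fields}

\begin{proof}[Proof of Theorem \ref{thm:main}]
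We use two auxiliary inverse temperatures $b,\beta\geq1$, to be chosen at the end, and we take $\epsilon\leq1$. Define
\[
f(s,\sigma):=\I(\sigma\in L_{\epsilon}(s))\,\Pr\left[\gamma^{-1}\A(\gamma s)=\sigma\right],\qquad\bar{f}:=\E\sum_{\sigma}f(s,\sigma)\geq e^{-\epsilon N},
\]
where the probability is over $\gamma$ and $\A$. The function $f$ is $\Gamma$-invariant, and a trial returns $\sigma$ with probability at least $T^{2}f(s,\sigma)$. For each $\sigma$ the function $f(\cdot,\sigma)$ is not identically zero, so $Tf>0$.

Call $\sigma$ \emph{hidden} for $s$ if $\sigma\in L_{\epsilon}(s)$ and $T^{2}f(s,\sigma)<e^{-\delta N}$. Let $B$ be the set of disorders that have a hidden state, and suppose for a contradiction that $\PP(B)>e^{-\epsilon N}$.

Let $Q_{0}$ be the law obtained by drawing $s$ from $\PP(\cdot|B)$ and then a uniform hidden state. Put also
\[
Q_{1}(s,\sigma):=\PP(s)\,f(s,\sigma)/\bar{f},\qquad Q_{2}(s,\sigma):=\PP(s)\,Tf(s,\sigma)/\bar{f}.
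\]
By reversibility, $Q_{2}$ is the image of $Q_{1}$ under the noise. The three laws are invariant, and their disorder marginals are at most $e^{\epsilon N}\PP$.

\emph{Distance from the Gibbs law.} Under $Q_{0}$ and $Q_{1}$ we have $\Delta\leq\epsilon N$. By Eq.~(\ref{eq:gibbs}) and Lemmas \ref{lem:conc} and \ref{lem:third}, for $i=0,1$,
\begin{equation}
K(Q_{i}|P_{\beta})\leq\epsilon N+Q_{i}(\beta\Delta+\Lambda_{\beta})\leq[\lambda(\beta)+6\beta\sqrt{\epsilon}]\,N.\label{eq:close}
\end{equation}

\emph{Entropy of the output.} The noise multiplies the mean of each $h_{e}$ by $1-t$, so $Q_{2}(H)=(1-t)Q_{1}(H)$. By Lemma \ref{lem:conc},
\[
Q_{2}(\Delta)\leq(1-t)\,[Q_{1}(E_{0})+\epsilon N]-Q_{2}(E_{0})\leq(2t+5\sqrt{\epsilon})\,N.
\]
The inequality $K(Q_{2}|P_{b})\geq0$ then gives
\begin{equation}
Q_{2}(\log Tf)\geq\log\bar{f}-Q_{2}(b\Delta+\Lambda_{b})\geq-[\lambda(b)+2bt+10b\sqrt{\epsilon}]\,N.\label{eq:output}
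\end{equation}

\emph{Transfer.} Apply Proposition \ref{prop:transfer} with $F=Tf$, and note that $Q_{1}(T\log Tf)=Q_{2}(\log Tf)$. Eqs.~(\ref{eq:close}) and (\ref{eq:output}) give $Q_{0}(\log T^{2}f)\geq-\delta_{*}N$, where
\[
\delta_{*}:=\lambda(b)+2bt+10b\sqrt{\epsilon}+\frac{256}{t}\left[\lambda(\beta)+6\beta\sqrt{\epsilon}+\beta\sqrt{\eta}\right].
\]
The function $\lambda_{0}(b):=\phi(\sqrt{b})+3/\sqrt{b}$ tends to zero. Choose, in this order, $b$ with $\lambda_{0}(b)\leq\delta/5$, then $t\leq1/2$ with $2bt\leq\delta/5$, then $\beta$ with $256\lambda_{0}(\beta)/t\leq\delta/5$. Finally choose $\epsilon$ and $\eta$ so that $\beta\sqrt{\eta}\leq1/4$ and the terms that contain them add up to at most $\delta/5$.

By (C) we have $\delta_{*}<\delta$ for all $N$ beyond a threshold that depends only on the sequences $\Phi(\sqrt{b})$ and $\Phi(\sqrt{\beta})$. But $Q_{0}$ is supported on hidden states, so $Q_{0}(\log T^{2}f)<-\delta N$. This is a contradiction.
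\end{proof}

\subsection{Gaussian fields}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
A Gaussian field is a limit of sums of weak binary fields. Let $2\epsilon$, $\eta$ and $t$ be the constants of Theorem \ref{thm:main} for $\phi$ and $\delta/2$. Fix a large $N$ and an $\epsilon$-solver $\A$ of the Gaussian model. Replace $g_{e}$ by
\[
g_{e}^{n}(s):=\frac{2}{\sqrt{n}}\sum_{j\leq n}\left(s_{e,j}-\frac{1}{2}\right),
\]
with independent fair bits $s_{e,j}$. The resulting binary model satisfies (B), and it satisfies (A) for large $n$. It has the same $\Phi$ as the Gaussian model, so the threshold on $N$ does not depend on $n$.

Define $\A_{n}(s):=\A(g^{n}(s)+u/\sqrt{n})$, with $u$ uniform in $[-1,1]^{D}$, and let $n\to\infty$. By the local central limit theorem, the input of $\A$ converges in total variation to a standard Gaussian vector. The effect of $u$ on the energies tends to zero. Hence $\A_{n}$ is a $2\epsilon$-solver for large $n$.

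Given $s$, the entries of $s'\sim T^{2}(s,\cdot)$ are independent with means $(1\pm r)/2$. By the local limit theorem again, the law of $g^{n}(s')+u/\sqrt{n}$ is within $o(1)$ in total variation of that of $rg^{n}(s)+\sqrt{1-r^{2}}\,\tilde{g}$, uniformly in $s$. The law of $u$ is invariant under signed permutations. So a trial of $\A_{n}$ returns $\sigma$ with probability $\pi(g^{n}(s),\sigma)+o(1)$, where $\pi(g,\sigma)$ is the corresponding probability for a Gaussian trial of $\A$.

The function $\pi$ is continuous in $g$. Therefore the set
\[
O:=\{g:\ \Delta(g,\sigma)<2\epsilon N\text{ and }\pi(g,\sigma)<e^{-\delta N}\text{ for some }\sigma\}
\]
is open. Theorem \ref{thm:main} gives $\Pr(g^{n}\in O)\leq e^{-2\epsilon N}$ for large $n$. By weak convergence the Gaussian measure of $O$ obeys the same bound.
\end{proof}

\subsection{Maximum cut}

We use two known results. Let $|s|$ be the number of edges of $G(N,\rho)$, and put
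\[
C(\sigma):=\frac{2}{\sqrt{N}}\left[\mathrm{cut}(\sigma)-\frac{|s|}{2}\right],\qquad\sigma\in\{\pm1\}^{N}.
\]
Montanari \cite[Corollary 1.2]{Montanari} gives, for every $\epsilon>0$, an algorithm with $O(N^{2})$ operations whose output satisfies $C(\sigma)\geq(1-\epsilon)\max C$ with high probability. It assumes that the Parisi measure of the SK model has support $[0,q_{\beta}]$ for all large $\beta$. Lopatto \cite[Theorem 1.1]{Lopatto} proves this for every $\beta>1$.

\begin{proof}[Proof of Corollary \ref{cor:cut}]
Take the bisection model with $v_{ij}=\sigma_{i}\sigma_{j}/\sqrt{N}$. For fixed $\rho$ it satisfies (A), (B), (C) with $\max a_{e}\to0$. Let $\epsilon$ be given by Theorem \ref{thm:main} for $\delta/2$. Extend $H$ to all spin states, and let $M(\sigma):=\sum_{i}\sigma_{i}$ be the magnetization. Then
\[
C(\sigma)=-H(\sigma|s)-\frac{\rho\,[M(\sigma)^{2}-N]}{2\sqrt{N}}.
\]
In particular $\max C\geq-E_{0}$, where $E_{0}$ is the minimum over bisections. Also $\max C\geq0$, since $C$ has mean zero over all spin states.

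With high probability the symmetric matrix $h_{ij}/\sqrt{N}$ has norm at most $2$ \cite{FurediKomlos}, and then $|H|\leq N$. Any state with $C(\sigma)\geq0$ then has $|M(\sigma)|=O(N^{3/4})$. Flipping $O(N^{3/4})$ spins turns it into a bisection $\bar{\sigma}$ and changes $H$ by $O(N^{7/8})$. If $C(\sigma)\geq(1-\epsilon/2)\max C$, it follows that
\[
H(\bar{\sigma}|s)\leq-C(\sigma)+o(N)\leq(1-\epsilon/2)\,E_{0}+o(N)\leq E_{0}+\epsilon N.
\]
So Montanari's algorithm, followed by this balancing, is an $\epsilon$-solver. The same inequality shows that every maximum cut is within $O(N^{3/4})$ flips of $L_{\epsilon}(s)$. We list $L_{\epsilon}(s)$ by Theorem \ref{thm:main} and examine the $e^{o(N)}$ states within this distance of each entry of the list.
\end{proof}

\section{Positive temperature}

We prove Theorem \ref{thm:temp}. Write $\xi:=\xi_{\beta}$, $\theta:=\delta/6$ and $\kappa:=4\epsilon$. We choose first $t\leq1/2$, and then $\epsilon$ and $\eta$, so that
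\begin{equation}
16\beta\sqrt{t}\leq\theta,\qquad\kappa+4\beta(t+\sqrt{\kappa})+\frac{256}{t}\,(\kappa+\beta\sqrt{\eta})<\theta,\qquad\eta\leq\sqrt{t}.\label{eq:choice}
\end{equation}
In particular $\kappa<\theta<1$ and $\beta\sqrt{\eta}\leq1/4$. A trial now returns a law, namely the image of $\A(\gamma s')$ under $\gamma^{-1}$.

\subsection{Covering the Gibbs measure}

Suppose that $\chi$ satisfies Eq.~(\ref{eq:ansatz}), and let $S:=\{\sigma:\chi(\sigma)\geq\xi(\sigma|s)/2\}$. Then $\chi(S)\geq1/2$. The inequality $K(\chi|\xi)\geq\chi(S)\log[1/\xi(S)]-\log2$ gives $\xi(S)\geq e^{-2\epsilon N}/4$.

Let $\chi_{s}$ be the image of $\A(\gamma s)$ under $\gamma^{-1}$, and define the invariant function
\[
f(s,\sigma):=\Pr\left[\chi_{s}(\sigma)\geq\xi(\sigma|s)/2\right].
\]
For large $N$ we have $\bar{f}:=P_{\beta}(f)\geq e^{-3\epsilon N}/4\geq e^{-\kappa N}$. We claim that
\begin{equation}
P_{\beta}\left(T^{2}f<e^{-\theta N}\right)\leq e^{-\kappa N}.\label{eq:cover}
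\end{equation}

Suppose not. Let $Q_{0}$ be $P_{\beta}$ conditioned on this event, and let $Q_{1}:=P_{\beta}\,f/\bar{f}$. Both laws are invariant and bounded by $e^{\kappa N}P_{\beta}$. Draw $(s,\sigma)\sim Q_{1}$ and $s'\sim T(s,\cdot)$. Compare the law of this triple with the probability law
\[
\PP(s')\,\xi(\sigma|s')\,\frac{T(s',s)\,f(s,\sigma)}{Tf(s',\sigma)}.
\]
The relative entropy is non-negative and $T$ is reversible, so
\[
Q_{1}(T\log Tf)\geq\log\bar{f}+\E\log\frac{\xi(\sigma|s')}{\xi(\sigma|s)}=\log\bar{f}+\beta t\,Q_{1}(H)+\E\log\frac{Z_{\beta}(s)}{Z_{\beta}(s')}.
\]
The laws of $s$ and $s'$ are at most $e^{\kappa N}\PP$. By Lemma \ref{lem:conc}, $Q_{1}(H)\geq Q_{1}(E_{0})\geq-4N$, and the last term is at least $-4\beta\sqrt{\kappa}N$. Proposition \ref{prop:transfer} with $F=Tf$, together with Eq.~(\ref{eq:choice}), now gives $Q_{0}(\log T^{2}f)>-\theta N$. This contradicts the definition of $Q_{0}$ and proves Eq.~(\ref{eq:cover}).

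Run $n:=\lceil Ne^{\theta N}\rceil$ trials. Denote their perturbed disorders by $s^{j}$ and their outputs by $\chi^{j}$, and let $\bar{\chi}:=n^{-1}\sum_{j}\chi^{j}$. If $T^{2}f(s,\sigma)\geq e^{-\theta N}$, then with probability at least $1-e^{-N}$ some $j$ satisfies $\chi^{j}(\sigma)\geq\xi(\sigma|s^{j})/2$.

It remains to compare $\xi(\cdot|s^{j})$ with $\xi(\cdot|s)$. Under the joint law of $s$ and $s^{j}$, the difference $H(\tau|s^{j})-H(\tau|s)$ is a sum of independent centered terms. They are bounded by $\eta$ and have total variance at most $4tN$. The exponential bound of Lemma \ref{lem:conc}, with $u=\pm1/\sqrt{t}$, shows that the difference exceeds $8\sqrt{t}N$ in modulus with probability at most $2e^{-4N}$. We take a union bound over $\tau$ and $j$. With probability at least $1-e^{-N}$ we then have $\xi(\cdot|s^{j})\geq e^{-\theta N}\xi(\cdot|s)$ for all $j$.

Since $2n\leq e^{2\theta N}$ for large $N$, the set $Y:=\{\sigma:\,\xi(\sigma|s)>e^{3\theta N}\bar{\chi}(\sigma)\}$ satisfies
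\begin{equation}
\E\,\xi(Y)\leq e^{-\kappa N}+2e^{-N}\leq3e^{-\kappa N}.\label{eq:Y}
\end{equation}

\subsection{Thermal average}

The last step is importance sampling, analyzed as in \cite{ChatterjeeDiaconis}. Draw $n':=\lceil e^{4\theta N}\rceil$ independent states $\sigma^{i}$ from $\bar{\chi}$, with weights $w_{i}:=e^{-\beta H(\sigma^{i}|s)}/\bar{\chi}(\sigma^{i})$. Let $\hat{Z}$ be the average weight, and let $\hat{\sigma}=\sigma^{i}$ with probability proportional to $w_{i}$. This uses $n+n'+nn'\leq e^{\delta N}$ queries.

Condition on $s$ and $\bar{\chi}$. For $S\subset\Sigma$ put
\[
X_{S}:=\frac{1}{n'Z_{\beta}}\sum_{i}w_{i}\,\I(\sigma^{i}\in S).
\]
The variable $X_{S\setminus Y}$ has mean $\xi(S\setminus Y)$ and variance at most $e^{3\theta N}/n'$. The variable $X_{S\cap Y}$ is non-negative, with mean at most $\xi(Y)$. So, uniformly in $S$,
\[
\E\left[\,|X_{S}-\xi(S)|\ \big|\ s,\bar{\chi}\right]\leq e^{-\theta N/2}+2\xi(Y).
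\]
Now $\hat{Z}/Z_{\beta}=X_{\Sigma}$, and given the samples the probability that $\hat{\sigma}\in S$ is $X_{S}/X_{\Sigma}$. Moreover
\[
|X_{S}/X_{\Sigma}-\xi(S)|\leq|X_{S}-\xi(S)|+|X_{\Sigma}-1|.
\]
By Eq.~(\ref{eq:Y}), both errors in Theorem \ref{thm:temp} are at most $2e^{-\theta N/2}+12e^{-\kappa N}$. This is smaller than $e^{-\epsilon N}$ for large $N$, which completes the proof. \qed

\section{Relation with the Random Energy Model}

As $p$ grows the $p$-spin model approaches the REM \cite{Derrida}, in which a state planted at $\beta_{c}$ lies at the bottom of the spectrum. Theorem \ref{thm:gauss} finds all the states there. Its exceptional set is exponentially small, so the conclusion can be carried over to the planted model, as in \cite{ACO}.

\begin{proof}[Proof of Corollary \ref{cor:planted}]
For the model (\ref{eq:pspin}) we have $v(\sigma)\cdot v(\tau)=NR^{p}/2$, where $R:=\sigma\cdot\tau/N$. The variance in (C) is $N(1-R^{p})\geq N(1-R^{2})$. Thus one function $\phi$ of the form (\ref{eq:phi}) serves for all $p\geq2$, and the constant $\epsilon$ of Theorem \ref{thm:gauss} does not depend on $p$.

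By rescaling $y$ and adding independent Gaussian noise we may assume that $\beta=\beta_{c}$. Since $\beta_{c}^{2}=4\log2$, the density of $y$ with respect to the standard Gaussian law is
\[
\mathcal{L}(y)=4^{-N}Z_{\beta_{c}}(y)=4^{-N}\sum_{\tau}e^{-\beta_{c}H(\tau|g)}\,4^{NR^{p}},\qquad R:=\tau\cdot\omega/N.
\]
Choose $u>0$ with $u+2\beta_{c}\sqrt{u}\leq\epsilon/4$. Choose $R_{0}<1$ such that, for large $N$, at most $e^{uN}$ states have $|R|>R_{0}$. Finally choose $p_{0}\geq2$ with $R_{0}^{p_{0}}\log4\leq\epsilon/4$.

We have $\E Z_{\beta_{c}}(g)=4^{N}$, so the terms with $|R|\leq R_{0}$ have total mean at most $e^{\epsilon N/4}$. By a union bound, with high probability all the other states satisfy $-H(\tau|g)\leq2\sqrt{u}N$, and then they contribute at most $e^{\epsilon N/4}$. Hence $\mathcal{L}(y)\leq e^{\epsilon N/2}$ with probability tending to one.

This has two consequences. First, $y$ belongs to the exceptional set of Theorem \ref{thm:gauss} with probability at most $e^{-\epsilon N/2}+o(1)$. Second, $e^{-\beta_{c}E_{0}(y)}\leq4^{N}\mathcal{L}(y)$ gives, with high probability,
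\[
E_{0}(y)\geq-\frac{\beta_{c}N}{2}-\frac{\epsilon N}{2\beta_{c}},\qquad\text{while}\qquad H(\omega|y)=-\frac{\beta_{c}N}{2}+o(N).
\]
Therefore $\omega\in L_{\epsilon}(y)$, and the trials on the instance $y$ list it.
\end{proof}

The subexponential algorithms of \cite{Kikuchi} for the spiked tensor require a signal $\beta$ that diverges with $N$. Suppose that for some $c>0$, some $\beta\geq\beta_{c}$ and infinitely many $p$, no algorithm produces in time $e^{cN}$ a list that contains $\omega$ with high probability. We do not prove this hypothesis. Under it, Corollary \ref{cor:planted} with $\delta=c/3$ shows that for all large such $p$ the Gaussian $p$-spin model has no $\epsilon$-solver of running time $e^{cN/2}$. This conditional lower bound holds for all algorithms, whether stable or not.

\end{document}
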